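# THE INVERSE BANZHAF PROBLEM FOR ARBITRARY TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse Banzhaf problem asks for the weighted voting game whose distribution of power is closest to a prescribed one. It is a principal motivation for the Chow Parameters problem, but the known algorithms for that problem need a promise that the target is almost exactly attainable, and their notion of error does not control shares of power. We determine the approximability of the design problem itself:

*Given any target distribution on n players and any ε > 0, a deterministic algorithm running in time* $\mathrm{poly}(n)\cdot 2^{\mathrm{poly}(1/\epsilon)}$ *finds a weighted game whose normalized Banzhaf vector is at* $\ell_1$ *distance at most* opt + ε *from the target. There is no fully polynomial scheme unless* P = NP.

If one competes only with games that accept and reject each with probability at least $p$, the running time is quasi-polynomial in $1/(\epsilon p)$. The algorithm rests on a structural theorem: in some nearly optimal game, all but ε of the error falls on $O(\log(1/(\epsilon p)))$ players. We also give an exact formula for the distance from a concentrated target to the Banzhaf vectors of simple games, and prove Kurz's conjecture that this distance is $14/37$ for the target $(3/4,1/4,0,0,\dots)$.

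**Key words.** Banzhaf index, Chow Parameters, threshold functions, weighted voting, approximation

**AMS subject classifications.** 91B12, 91A12, 06E30, 68W25, 68Q17

## 1. Introduction.

Our subject is the design of voting rules of the following kind.

DEFINITION 1.1. *A* simple game *is a nonconstant monotone function* $f:\{-1,1\}^n\to\{0,1\}$. *It is a* weighted game *if* $f(x)=\mathbf 1[w_0+w_1x_1+\cdots+w_nx_n\ge0]$ *with* $w_1,\dots,w_n\ge0$.

The weight of a player is a poor guide to that player's power. The standard measure, due to Penrose [19] and Banzhaf [3], counts the occasions on which the player's vote decides the outcome.

DEFINITION 1.2. *For* $\phi:\{-1,1\}^n\to[0,1]$ *put* $\mu(\phi)=\mathbf E[\phi(x)]$ *and* $c_i(\phi)=\mathbf E[\phi(x)x_i]$, *with* $x$ *uniform. The* Chow vector *of* $\phi$ *is* $\chi(\phi)=(\mu(\phi),c(\phi))$. *The* Banzhaf vector *of a simple game is* $B(f)=c(f)/\|c(f)\|_1$.

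Player $i$ is decisive with probability $2c_i(f)$, so $B(f)$ lists the shares of power. It lies in the probability simplex $\Delta_n$.

**The Inverse Banzhaf Problem.** Given $t\in\Delta_n$, find a weighted game $f$ on $n$ players that minimizes $\|B(f)-t\|_1$.

**1.1. Background on the inverse Banzhaf problem.** This problem arises whenever votes are to be apportioned so that power follows a chosen rule, such as Penrose's square-root law. The voting literature offers iterative heuristics without guarantees [15, 2] and exact methods that take exponential time [13, 14, 6]. Alon and Edelman [1] showed that targets concentrated on a few players can be far from every Banzhaf vector. The optimum therefore need not be small, however large $n$ is.

Provably efficient algorithms are known for a related reconstruction problem. Chow [4] proved that a threshold function is determined by its Chow vector. O'Donnell and Servedio [18], citing the design problem as a motivation, showed how to recover the function up to an ε fraction of its inputs in time $\tilde O(n^2)\cdot2^{2^{\tilde O(1/\epsilon^2)}}$. De, Diakonikolas, Feldman and Servedio [5] improved this to $\tilde O(n^2)\cdot2^{O(\log^3(1/\epsilon))}$. Diakonikolas and Pavlou [8] proved that deciding whether unnormalized indices are exactly attainable is intractable. Their result does not exclude approximation.

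**1.2. The design problem as an approximation problem.** We use the following benchmarks.

DEFINITION 1.3. *Let* $\mathrm{opt}(t)$ *be the minimum of* $\|B(f)-t\|_1$ *over weighted games. For* $0<p\le1/2$, *call* $f$ $p$-balanced *if* $p\le\mu(f)\le1-p$, *and let* $\mathrm{opt}_p(t)$ *be the minimum over* $p$*-balanced weighted games.*

Two obstacles separate reconstruction from the goal of error $\mathrm{opt}(t)+\epsilon$. First, reconstruction assumes that the input is very near an attainable vector. An arbitrary target poses a nearest-point problem for a nonconvex set.

Second, games that nearly agree can distribute power quite differently. For $k\approx\frac14\log n$, the weighted game
$$x_1\wedge\big(x_2\vee\cdots\vee x_k\vee\mathrm{Maj}(x_{k+1},\dots,x_n)\big)$$
agrees with a dictatorship on a $1-o(1)$ fraction of inputs, yet the first player's share is $o(1)$.

To our knowledge, no polynomial-time algorithm was known to achieve $\mathrm{opt}(t)+\epsilon$ for every constant ε.

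**1.3. Our results.** Logarithms are to base 2, and $\mathrm{poly}(n)$ denotes a fixed polynomial in the length of the input.

MAIN THEOREM. *There are deterministic algorithms with the following guarantees for every rational* $t\in\Delta_n$ *and* $0<\epsilon<1/2$.

(i) *In time* $\mathrm{poly}(n)\cdot2^{\tilde O(1/\epsilon^4)}$ *one finds a weighted game* $g$ *with* $\|B(g)-t\|_1\le\mathrm{opt}(t)+\epsilon$.

(ii) *Given also* $p$, *in time* $\mathrm{poly}(n)\cdot2^{O(\log^4(1/(\epsilon p)))}$ *one finds a* $(1-\epsilon)p$*-balanced weighted game* $g$ *with* $\|B(g)-t\|_1\le\mathrm{opt}_p(t)+\epsilon$.

For $p\ge\mathrm{poly}(\epsilon)$, part (ii) has just one more logarithm in its exponent than the reconstruction algorithm of [5]. The gap between (i) and (ii) is inherent.

THEOREM 1.4. *Unless* P = NP, *no polynomial-time algorithm always finds a weighted game* $g$ *with* $\|B(g)-t\|_1\le\mathrm{opt}(t)+n^{-6}$.

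Thus there is no fully polynomial scheme. Under the Exponential Time Hypothesis, the same reduction shows that the second factor in (i) cannot be $2^{(1/\epsilon)^{o(1)}}$. We do not know whether (ii) can be made polynomial in $1/(\epsilon p)$.

The structural result behind the algorithm says that the unavoidable error can be placed on very few players.

THEOREM 1.5. *For all* $t,\epsilon,p$ *there are a* $(1-\epsilon)p$*-balanced weighted game* $g$ *and a set* $J$ *of* $O(\log(1/(\epsilon p)))$ *players such that*
$$\|B(g)-t\|_1\le\mathrm{opt}_p(t)+\epsilon\qquad\text{and}\qquad\sum_{i\notin J}|B_i(g)-t_i|\le\epsilon .$$

The logarithmic dependence on $1/\epsilon$ is necessary (Remark 7.3).

**1.4. Our approach.** There are two ingredients.

**First ingredient: a best fractional rule misses few targets.** We relax weighted games to affine functions clipped to $[0,1]$, subject to $\mathbf E[\phi(1-\phi)]\le h$. At an optimum we may assume equality. The inputs with fractional values then span a space of codimension at most $\log(1/h)$, so the Chow vector can move in all but a few directions. A concavity inequality keeps the constraint satisfied during these moves. It follows that an extremal optimum agrees with $t$ in all but $\log(1/h)$ coordinates.

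**Second ingredient: a few players simulate a fractional rule.** Players with geometrically decreasing weights act as a random threshold. They turn a clipped function into a weighted game, and they acquire little power when $h$ is small.

**The algorithm.** We enumerate the exceptional players and their shares. Each choice specifies a whole Chow vector, from which we reconstruct a clipped function. We round each such function and keep the best game.

Clipped functions and the iterative method for finding them come from [5]. The codimension bound is Odlyzko's [17], and was applied to Chow Parameters by Goldberg [10]. The extremal argument is similar in spirit to the theory of linear programs with one reverse convex constraint [12]. The hardness proof borrows from Deza et al. [7] the use of zero-sum sets to constrain a hypergraph with given degrees.

**1.5. Consequences for concentrated targets.** The second ingredient is optimal in an exact sense. This gives a formula, involving the Takagi function, for the distances that Alon and Edelman bounded from below (Theorem 7.1). Kurz [13] studied the basic example by integer programming for small $n$ and conjectured its limiting value. We confirm the conjecture.

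THEOREM 1.6. *Let* $t=(3/4,1/4,0,\dots,0)$. *Every simple game satisfies* $\|B(f)-t\|_1>14/37$, *and weighted games approach this value as* $n\to\infty$.

## 2. Preliminaries.

**2.1. Basic facts.** For nonzero vectors $u,v$, the triangle inequality gives
$$\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le\frac{2\|u-v\|_1}{\|u\|_1}.\tag{2.1}$$
Parseval's identity gives $\|c(\phi)\|_1\le\sqrt n$. If $f$ is a simple game and $q=\min(\mu(f),1-\mu(f))$, then
$$c_i(f)\le q\qquad\text{and}\qquad\|c(f)\|_1\ge q\log(1/q)\ge q,\tag{2.2}$$
the second by the edge-isoperimetric inequality [11]. The dual game $1-f(-x)$ has the same vector $c$ as $f$.

FACT 2.1. *In a simple game* $f$, *the votes of any set* $R$ *of players can be fixed so that* $f$ *changes on at most a* $\sum_{i\in R}c_i(f)$ *fraction of inputs.*

*Proof.* Resampling $x_i$ changes $f$ with probability $c_i(f)$. Resample the votes in $R$ one at a time and average. □

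FACT 2.2. *Let* $f$ *be weighted with* $c_i(f)\ge c_j(f)$. *Changing* $(x_i,x_j)$ *from* $(-1,1)$ *to* $(1,-1)$ *never decreases* $f$. *The fraction of inputs on which exchanging* $x_i$ *and* $x_j$ *changes* $f$ *is* $c_i(f)-c_j(f)$.

*Proof.* If $w_i\ge w_j$, the first claim is clear and the second follows by expanding $\mathbf E[f\cdot(x_i-x_j)]$. If $w_i<w_j$, the same reasoning shows that $c_i=c_j$ and that the exchange never changes $f$. □

**2.2. Clipped functions.** Let $Z\subset\mathbb R^{n+1}$ be the set of Chow vectors of $[0,1]$-valued functions. It is a convex polytope, invariant under changing the sign of any $c_i$.

Write $\ell_w(x)=w_0+\sum_iw_ix_i$ and $[y]=\min(1,\max(0,y))$. A *clipped function* is one of the form $[\ell_w]$. Every weighted game is one, as is seen by perturbing $w_0$ and scaling the weights.

LEMMA 2.3. *Every* $(\mu,c)\in Z$ *is the Chow vector of some* $[\ell_w]$. *If* $c\ge0$, *we may take* $w_1,\dots,w_n\ge0$, *with* $w_i=0$ *whenever* $c_i=0$.

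*Proof.* Minimize $\mathbf E[\phi^2]$ over $[0,1]$-valued $\phi$ with the given Chow vector. All constraints are linear, so Lagrange multipliers exist. Hence for some $w$, each value $\phi(x)$ minimizes $y^2-2\ell_w(x)y$ over $y\in[0,1]$. That is, $\phi=[\ell_w]$.

This function is monotone in $x_i$ in the direction of $w_i$. So $c_i>0$ forces $w_i>0$. If $c_i=0$, then $\phi$ does not depend on $x_i$, and we may substitute $x_i=1$. □

We use the following robust form of Chow's theorem. The first dimension-free bound of this kind was proved in [18].

THEOREM 2.4 ([5, Theorem 7]). *Let* $F:\{-1,1\}^n\to\{-1,1\}$ *be a threshold function and let* $G:\{-1,1\}^n\to[-1,1]$. *If their vectors of degree-0 and degree-1 Fourier coefficients are within Euclidean distance* $\xi$, *then* $\mathbf E|F-G|\le2^{-\Omega(\log^{1/3}(1/\xi))}$.

COROLLARY 2.5. *If* $\phi,\phi'$ *are clipped and* $\|\chi(\phi)-\chi(\phi')\|_2\le\xi$, *then* $\mathbf E|\phi-\phi'|\le2^{-\Omega(\log^{1/3}(1/\xi))}$.

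*Proof.* Let $\phi=[\ell]$, $\phi'=[\ell']$ and $F=\mathrm{sgn}(\ell-\ell')$. Since $0\le F\cdot(\phi-\phi')\le1$, the function $G=F-(\phi-\phi')$ takes values in $[-1,1]$. Apply Theorem 2.4. □

In particular, each $\chi\in Z$ is the Chow vector of a unique clipped function $\phi_\chi$, and
$$V(\chi)=\mathbf E[\phi_\chi(1-\phi_\chi)]$$
is continuous on $Z$. The next lemma is a deterministic version of the reconstruction procedure of [5].

LEMMA 2.6. *Given a rational* $\alpha\in[0,1]^{n+1}$ *and an integer* $1/\zeta$, *one can find in time* $\mathrm{poly}(n,1/\zeta)$ *a vector* $w$ *with the following properties. Its entries are multiples of* $\zeta/(n+1)$ *of magnitude* $\mathrm{poly}(1/\zeta)$. *If* $\alpha\in Z$, *then* $\|\chi([\ell_w])-\alpha\|_2\le\zeta$.

*Proof.* Let $\Psi(y)=\max_{0\le a\le1}(ay-a^2/2)$, so that $\Psi'(y)=[y]$. The function $\Phi(w)=\mathbf E[\Psi(\ell_w)]-w\cdot\alpha$ has gradient $\nabla=\chi([\ell_w])-\alpha$. Since $\Psi'$ is 1-Lipschitz and $\mathbf E[\ell_v^2]=\|v\|_2^2$,
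$$\Phi(w-v)\le\Phi(w)-\tfrac12\|\nabla\|_2^2+\tfrac12\|v-\nabla\|_2^2 .$$
Start at $w=0$, where $\Phi=0$. While $\|\nabla\|_2>\zeta$, subtract from $w$ the gradient rounded to the nearest multiples of $\zeta/(n+1)$. Each step lowers $\Phi$ by at least $3\zeta^2/8$.

If $\alpha=\chi(\psi)$ for a $[0,1]$-valued $\psi$, then $\Phi\ge-\math E[\psi^2]/2\ge-1/2$. The process then ends within $2/\zeta^2$ steps, and in any case we stop it after that many. Each gradient is computed exactly by the knapsack dynamic program. □

## 3. First ingredient: a best fractional rule misses few targets.

The goal of this section is the following statement.

THEOREM 3.1. *Let* $f$ *be a weighted game, let* $t\in\Delta_n$, *and let* $0<h<\mu(1-\mu)$, *where* $\mu=\mu(f)$. *There are* $s>0$ *and* $b\in\Delta_n$ *such that* $(\mu,sb)\in Z$ *and*
$$V(\mu,sb)=h,\qquad\|b-t\|_1\le\|B(f)-t\|_1,\qquad\#\{i:b_i\ne t_i\}\le\log(1/h).$$

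We first identify directions in which a Chow vector can move freely.

LEMMA 3.2. *Let* $\phi=[\ell_w]$ *have Chow vector* $(\mu,c)$, *with* $V(\mu,c)=h>0$. *Let* $F=\{x:0<\phi(x)<1\}$ *and*
$$W=\Big\{z\in\mathbb R^n:\ (0,z)\in\mathrm{span}\{(1,x):x\in F\},\ \ \sum_{i=1}^nw_iz_i=0\Big\}.$$
*Then* $W$ *has codimension at most* $\log(1/h)-1$. *For each* $z\in W$ *and all sufficiently small* $|\lambda|$, *we have* $(\mu,c+\lambda z)\in Z$ *and* $V(\mu,c+\lambda z)\le h$.

*Proof.* Since $\phi(1-\phi)\le1/4$, the set $F$ has density at least $4h$. Suppose its affine hull has dimension $n-r$. Some $n-r$ coordinates then determine the rest, so $|F|\le2^{n-r}$ [17]. Thus $r\le\log(1/h)-2$, and $W$ has codimension at most $r+1$.

For $z\in W$ write $(0,z)=\mathbf E[\beta(x)(1,x)]$, with $\beta$ supported on $F$. For small $|\lambda|$ the function $\phi+\lambda\beta$ is $[0,1]$-valued, so $(\mu,c+\lambda z)\in Z$.

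Let $\psi$ be the clipped function with this Chow vector. The value $\phi(x)$ is the point of $[0,1]$ nearest to $\ell_w(x)$, so $(\phi-\ell_w)(\psi-\phi)\ge0$. Therefore
$$\mathbf E[\psi^2]\ge\mathbf E[\phi^2]+2\mathbf E[\phi(\psi-\phi)]\ge\mathbf E[\phi^2]+2\mathbf E[\ell_w(\psi-\phi)]=\mathbf E[\phi^2].$$
The two functions have the same mean, so $\mathbf E[\psi(1-\psi)]\le h$. □

*Proof.* (Theorem 3.1.) Let
$$\mathcal C=\{c\ge0:(\mu,c)\in Z,\ V(\mu,c)\le h\}.$$
This set is compact and contains $c(f)$. It does not contain $0$, because $V(\mu,0)=\mu(1-\mu)$.

Choose $c\in\mathcal C$ so that $b=c/\|c\|_1$ minimizes $\|b-t\|_1$ and, subject to this, maximizes $\|b\|_2$. Scaling $c$ toward $0$ keeps $(\mu,c)$ in $Z$ and does not change $b$. By continuity we may therefore assume $V(\mu,c)=h$. Take $w$ from Lemma 2.3 and $W$ from Lemma 3.2, and put $J=\{i:b_i\ne t_i\}$.

We claim that $b_i>0$ for every $i\in J$. Suppose instead that $b_i=0<t_i$. Then $w_i=0$, so the nonempty set $F$ is closed under flipping $x_i$. Hence the unit vector $e_i$ lies in $W$, and $c+\lambda e_i\in\mathcal C$ for small $\lambda>0$. This move keeps $b_i$ below $t_i$ and multiplies every other $b_j$ by a factor less than 1. It strictly decreases the positive quantity $\|b-t\|_1=2\sum_j(b_j-t_j)_+$, a contradiction.

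Now suppose $|J|>\log(1/h)$. Counting dimensions gives a nonzero $z\in W$ that is supported on $J$ and has $\sum_iz_i=0$. By the claim and Lemma 3.2, $c+\lambda z\in\mathcal C$ for small $\lambda$ of either sign. Its normalization is $b+\lambda z/\|c\|_1$.

Since $z$ is supported on $J$, the distance from this vector to $t$ is an affine function of $\lambda$ near $0$. It is minimal at $0$, and so is constant. But one of the two signs of $\lambda$ strictly increases the Euclidean norm, contrary to the choice of $c$. □

## 4. Second ingredient: a few players simulate a fractional rule.

The *Takagi function* is
$$\tau(a)=\sum_{k\ge0}\mathrm{dist}(a,2^{-k}\mathbb Z).$$
It is continuous, even, 1-periodic and subadditive, because each summand is and the series converges uniformly.

For $\ell:\{-1,1\}^N\to\mathbb R$ and $m\ge0$, the *$m$-rounding* of $\ell$ is the function on $N+m$ players
$$g(x,y)=\mathbf 1\Big[\ell(x)+\sum_{j=1}^m2^{-j-1}y_j\ge\tfrac12\Big].$$
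If $\ell=\ell_w$ with $w_1,\dots,w_N\ge0$, then $g$ is a weighted game or a constant. We write $\nu(\phi)=\mathbf E[\min(\phi,1-\phi)]$.

LEMMA 4.1. *Let* $g$ *be the* $m$*-rounding of* $\ell$, *let* $\phi=[\ell]$, *and let* $a(x)=\mathbf E_y[g(x,y)]$.

(a) *The value* $a(x)$ *is a multiple of* $2^{-m}$ *nearest to* $\phi(x)$. *The parameters* $c_i(g)$ *of the* $m$ *new players sum to* $\mathbf E[\tau(a(x))]$.

(b) *Put* $\rho=\min(\nu(\phi),2^{-m})$. *Then* $|\mu(g)-\mu(\phi)|\le\rho$, *and for every integer* $k\ge0$,
$$\|c(g)-(c(\phi),0)\|_1\le N\rho+2k\,\nu(\phi)+2^{-k}.$$

*Proof.* The number $\frac12-\sum_j2^{-j-1}y_j$ is uniform on the midpoints of the dyadic subintervals of $[0,1]$ of length $2^{-m}$. This gives the first claim.

Fix $x$. At most one setting of $y_1,\dots,y_{j-1}$ leaves $g$ undetermined. Under that setting, the mean $a'$ of $g$ is the fractional part of $2^{j-1}a(x)$, and the correlation of $g$ with $y_j$ is $\min(a',1-a')$. Hence $\mathbf E_y[gy_j]=\mathrm{dist}(a(x),2^{1-j}\mathbb Z)$. Summing over $j$ proves (a).

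Since $0$ and $1$ are multiples of $2^{-m}$, we have $|a-\phi|\le\min(\phi,1-\phi,2^{-m})$. So the mean and each of the first $N$ parameters change by at most $\rho$. Finally,
$$\tau(a)\le k\min(a,1-a)+2^{-k}\le2k\min(\phi,1-\phi)+2^{-k}.\qquad\square$$

The new players must be taken from the original $n$. For large $n$ this is harmless. From here through Section 5, ε is smaller than a suitable absolute constant.

LEMMA 4.2. *Let* $\gamma=\epsilon p$, $n>\gamma^{-6}$ *and* $m=\lceil2\log n\rceil$. *In a* $p$*-balanced weighted game* $f$, *the votes of the* $m$ *least powerful players can be fixed so that the resulting game* $f'$ *has* $|\mu(f')-\mu(f)|=O(\gamma)$ *and* $\|B(f')-B(f)\|_1=O(\gamma)$.

*Proof.* Let $S=\|c(f)\|_1\in[p,\sqrt n]$. By Fact 2.1 we can make $f'$ differ from $f$ on at most an $mS/n=O(\gamma)$ fraction of inputs. For suitable signs, Hölder's inequality gives
$$\|c(f)-c(f')\|_1=\mathbf E\Big[(f-f')\sum_i\pm x_i\Big]\le\Big(\frac{mS}n\Big)^{3/4}(3n^2)^{1/4}=S\Big(\frac{3m^3}{nS}\Big)^{1/4}.$$
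Since $m^3/n=O(\gamma^5)$ and $S\ge\gamma$, this is $O(\gamma S)$. Apply (2.1). □

Rounding also shows that extremely unbalanced games are not needed for accuracy ε.

LEMMA 4.3. *Let* $\delta=\epsilon/\log(1/\epsilon)$ *and* $p=2^{-\lceil1/\delta\rceil}$. *Then* $\mathrm{opt}_p(t)\le\mathrm{opt}(t)+O(\epsilon)$.

*Proof.* Let $f$ attain $\mathrm{opt}(t)$, and suppose it is not $p$-balanced. By (2.2), every entry of $B(f)$ is at most $\delta$, so $n\ge1/\delta$. The $m=\lceil2\log n\rceil$ smallest entries sum to at most $m/n=O(\epsilon)$. Delete them and renormalize. This gives $b\in\Delta_{n-m}$ with entries at most $2\delta$.

Let $s$ be maximal with $(1/2,sb)\in Z$. The function $(1+b\cdot x)/2$ shows that $s\ge1/2$. Let $\phi=[\ell_w]$ have this Chow vector, with $w$ as in Lemma 2.3.

The point $(1/2,sb)$ is on the boundary of $Z$. So there is a nonzero affine function $\ell$ such that $\phi$ maximizes $\mathbf E[\ell\phi]$ among $[0,1]$-valued functions. Thus $\phi=\mathbf 1[\ell>0]$ wherever $\ell\ne0$. As $\mu(\phi)=1/2$, the function $\ell$ depends on some $x_i$.

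Each edge in direction $i$ now has at most one endpoint at which $\phi$ is fractional. Along the edge, $\phi$ increases by at least the value of $\min(\phi,1-\phi)$ at that endpoint. Hence $\nu(\phi)\le c_i(\phi)\le2\delta s$.

Let $g$ be the $m$-rounding of $\ell_w$, using the deleted players. Lemma 4.1 with $k=\lceil\log(1/\epsilon)\rceil$ gives $|\mu(g)-1/2|\le n^{-2}$ and
$$\|c(g)-(sb,0)\|_1\le1/n+4k\delta s+\epsilon=O(\epsilon s).$$
So $g$ is $p$-balanced, and (2.1) gives $\|B(g)-B(f)\|_1=O(\epsilon)$. □

## 5. Proof of the main theorem.

Part (i) follows from part (ii) and Lemma 4.3. We prove part (ii) and Theorem 1.5 together, with errors $O(\epsilon)$. Rescaling ε gives the stated bounds.

**Description of the algorithm.** Put
$$\gamma=\epsilon p,\qquad h=\gamma^7,\qquad r=\lceil\log(1/h)\rceil,\qquad\xi=2^{-Cr^3},$$
where $C$ is a large absolute integer constant. Let $m=0$ if $n\le\gamma^{-6}$, and let $m=\lceil2\log n\rceil$ otherwise. Put $N=n-m$.

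**Step 0.** Sort $t$ in decreasing order and keep its first $N$ entries. Replace entries below $\epsilon/n$ by $0$, round the others down to integer powers of $1+\epsilon$, and normalize. The result $\tilde t\in\Delta_N$ takes $O(\epsilon^{-1}\log(n/\epsilon))$ distinct values, and $\|(\tilde t,0)-t\|_1=O(\epsilon)$.

**Step 1.** Enumerate the following data:

- a set $J\subseteq[N]$ of size at most $r$, up to permutations that preserve $\tilde t$;
- numbers $\alpha_0\in[0,1]$ and $s'\in[0,\sqrt n]$ that are multiples of $\xi/n$;
- for each $i\in J$, a number $\alpha_i\in[0,1]$ that is a multiple of $\xi$.

Set $\alpha_i=s'\tilde t_i$ for $i\in[N]\setminus J$, and discard $\alpha$ if an entry exceeds 1. Apply Lemma 2.6 with $\zeta=\xi/n$ and replace $w_1,\dots,w_N$ by their absolute values. The $m$-rounding of $\ell_w$ is a candidate.

**Step 2.** Compute the Chow vector of every candidate exactly. Among the $(p-C'\gamma)$-balanced candidates, where $C'$ is a large absolute constant, output one that minimizes $\|B(g)-t\|_1$.

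**Correctness.** Let $f$ attain $\mathrm{opt}_p(t)$. Sorting two vectors in the same order does not increase their $\ell_1$ distance, so we may assume that $B(f)$ is decreasing. Using Lemma 4.2 if $m>0$, we obtain a $(p-O(\gamma))$-balanced weighted game $f'$ on the first $N$ players with
$$\|B(f')-\tilde t\|_1\le\mathrm{opt}_p(t)+O(\epsilon).$$

Apply Theorem 3.1 to $f'$ and $\tilde t$. It gives a clipped $\phi$ with Chow vector $(\mu,sb)$, where $\mu=\mu(f')$. We have $\nu(\phi)\le2h$ and
$$\|b-\tilde t\|_1\le\mathrm{opt}_p(t)+O(\epsilon),\tag{5.1}$$
and $b$ agrees with $\tilde t$ outside a set $J$ of at most $r$ players. After a permutation preserving $\tilde t$, this $J$ is one of the sets in Step 1.

We next exhibit an enumerated $\alpha$ that lies in $Z$ and is close to $\chi(\phi)$. Round $\mu$ down to a grid value $\alpha_0$, and put $\theta=\alpha_0/\mu$. The function $\theta\phi$ shows that $(\alpha_0,\theta sb)\in Z$. Round $\theta s$ down to a grid value $s'$, and for $i\in J$ round $\theta sb_i$ down to a grid value $\alpha_i$.

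By the convexity and sign symmetry of $Z$, moving any of the coordinates $c_i$ toward zero preserves membership. So $\alpha\in Z$, and
$$\|\alpha-\chi(\phi)\|_1\le\frac{2\xi}n+\frac{\xi s}{n\mu}+r\xi=O(\xi/\gamma).$$

Lemma 2.6 returns a clipped $\phi'$ with $\|\chi(\phi')-\chi(\phi)\|_1=O(\xi/\gamma)$. For large $C$, Corollary 2.5 gives $\mathbf E|\phi'-\phi|\le h$, and hence $\nu(\phi')\le3h$. Taking absolute values of the weights preserves $\mu$ and $\nu$. It replaces each $c_i(\phi')$ by its absolute value, which is no farther from $sb_i$.

Let $g$ be the resulting candidate, and apply Lemma 4.1 with $k=r$. If $m=0$ then $N\rho\le3nh\le3\gamma$, and otherwise $N\rho\le1/n\le\gamma$. In both cases
$$|\mu(g)-\mu|=O(\gamma),\qquad\|c(g)-(sb,0)\|_1=O(\gamma).$$
Thus $g$ is eligible in Step 2, and $\|c(g)\|_1\ge p/2$ by (2.2). Now (2.1) gives $\|B(g)-(b,0)\|_1=O(\epsilon)$. Together with (5.1), this shows that the output has error at most $\mathrm{opt}_p(t)+O(\epsilon)$. Since $b=\tilde t$ outside $J$, the pair $(g,J)$ also proves Theorem 1.5.

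**Running time.** There are $O(\epsilon^{-1}\log(n/\epsilon))^r$ choices of $J$. This is at most $n\cdot2^{O(r^2)}$, because $(\ln n)^r\le r!\,n$. The other data have $\mathrm{poly}(n)\cdot\xi^{-O(r)}$ choices.

After scaling, every candidate has integer weights of magnitude $\mathrm{poly}(n/\xi)$. It can therefore be built, and evaluated by dynamic programming, in time $\mathrm{poly}(n/\xi)$. The total is $\mathrm{poly}(n)\cdot2^{O(r^4)}$. □

## 6. There is no fully polynomial scheme.

We prove Theorem 1.4 by reduction from Exact Cover by 3-Sets [9]. We first encode an instance in the degrees of a threshold hypergraph. We then place that hypergraph inside a nearly unanimous game.

**6.1. Degrees of threshold hypergraphs.** Take an instance with $q$ triples in which every element occurs. Write it as $M_0z=\mathbf 1$ with $z\in\{0,1\}^q$. Add variables $\bar z$ and the equations
$$M_0\bar z=M_0\mathbf 1-\mathbf 1,\qquad z+\bar z=\mathbf 1 .$$
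We obtain an equivalent system, written $Mz=\beta$, in $2q$ Boolean variables. Every column of $M$ has four ones, and every row is nonzero. The entries of $\beta$ lie in $[0,q]$ and sum to $4q$.

Create a *core* player for each row and each column. For a column $e$, let $T_e$ consist of $e$ and its four rows.

Give the rows integer values that satisfy no nontrivial integer relation whose coefficients have $\ell_1$ norm at most 20. A greedy choice gives values of polynomial size. Multiply these values by 100 and call them $a_i$. Give each column $e$ the value $a_e$ that makes $a(T_e)=0$, where $a(T)=\sum_{i\in T}a_i$.

For a set of $j$ columns and $5-j$ rows, the sum is an integer combination of row values whose coefficients total $5-5j$. It can vanish only if $j=1$ and the four rows are those of the column. So the $T_e$ are the only zero-sum 5-sets of core players.

Let $a_{\max}=\max_i|a_i|$. For each core player $i$, add a class of more than $30qa_{\max}$ *frame* players of value $a_i+3$, and another such class of value $a_i-4$. A 5-set that contains a frame player has nonzero sum modulo 100. Call the core and frame players *active*, and let $N$ be their number. By enlarging the classes we may assume that $N$ is large.

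Let $\mathcal E_0$ be the family of active 5-sets with negative sum. Put
$$\mathcal E_z=\mathcal E_0\cup\{T_e:z_e=1\},\qquad K=|\mathcal E_0|+q\le N^5.$$
Let $d_i^*$ be the degree of $i$ in $\mathcal E_0$, plus $\beta_i$ if $i$ is a row, and plus $1/2$ if $i$ is a column. Then $0\le d_i^*\le K$ and $\sum_id_i^*=5K$.

LEMMA 6.1. *Let* $\mathcal E=\{T:|T|=5,\ v(T)\le\theta\}$ *for some real weights* $v$ *on the active players. If* $|\deg_{\mathcal E}(i)-d_i^*|\le1/2$ *for all* $i$, *then* $\mathcal E=\mathcal E_z$ *for a solution* $z$ *of* $Mz=\beta$.

*Proof.* Call $T$ *wrong* if $T\in\mathcal E\triangle\mathcal E_0$ and $a(T)\ne0$. The degrees of rows and frame players equal their targets exactly, so
$$\sum_{T\text{ wrong}}|a(T)|=\sum_ia_i\big(\deg_{\mathcal E}(i)-\deg_{\mathcal E_0}(i)\big)\le6qa_{\max}.$$
Hence every frame class has a member that lies in no wrong set. Members of a class have equal degrees, so exchanging two of them preserves $\mathcal E$, by the argument of Fact 2.2. It follows that no wrong set contains a frame player.

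For a core player $i$, let $i^+$ and $i^-$ be frame players of values $a_i+3$ and $a_i-4$. Choose $T_e\ni i$ and two other members $j,k$ of $T_e$.

- Replacing $j,k$ by $j^+,k^-$ gives sum $-1$. Replacing also $i$ by $i^+$ gives sum $2$. Thus $v_i<v_{i^+}$.
- Replacing $j$ by $j^+$ gives sum $3$. Replacing also $i$ by $i^-$ gives sum $-1$. Thus $v_{i^-}<v_i$.

Let $T$ be a core 5-set with $a(T)<0$, so that $a(T)\le-100$. Replacing a member $i$ by $i^+$ leaves the sum negative, and so gives a set in $\mathcal E$. As $v_i<v_{i^+}$, we get $T\in\mathcal E$. Using $i^-$ shows likewise that $a(T)>0$ implies $T\notin\mathcal E$.

So no set is wrong, and $\mathcal E=\mathcal E_z$ for some $z$. The degrees of the rows give $Mz=\beta$. □

**6.2. The voting instance.** Take $L=N^{20}$ *ordinary* players, consisting of the active players and $L-N$ *inactive* ones. Add two *special* players, so that $n=L+2$. A player *dissents* by voting $-1$. For an input, let $T$ be the set of ordinary dissenters and $j$ the number of special dissenters.

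The game $f_0$ accepts when $|T|\le4$, or when $|T|=5$ and $j\le1$. The game $f_{\mathcal E}$ accepts in addition when $T\in\mathcal E$ and $j=2$.

Put $\eta(g)=2^nc(g)$. Its entries are integers of equal parity. With $Q=\binom L5$, the entries of $\eta(f_0)$ are $Q$ for special players and $Q(3-10/L)$ for ordinary ones. Let $u_0=Q(3-10/L)+K$, and define
$$u_i=\begin{cases}u_0-2d_i^*&i\text{ ordinary, where }d_i^*=0\text{ if }i\text{ is inactive},\\ Q-K&i\text{ special.}\end{cases}$$
The target is $t=u/\Sigma$, where $\Sigma$ is the sum of these $n$ entries. We have $\Sigma=\Theta(L^6)$ and $\Sigma\le n^6/10$.

LEMMA 6.2. *If* $Mz=\beta$ *has a solution, then* $\mathrm{opt}(t)\le2q/\Sigma$.

*Proof.* Obtain $v$ from $a$ by subtracting $1/10$ at columns with $z_e=1$ and adding $1/10$ at the other columns. Give the inactive players a value of $v$ larger than five times every active $|v_i|$.

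For small $\lambda>0$, give ordinary player $i$ weight $1+\lambda v_i$, and give each special player weight $1/3$. Accept when the dissenters weigh at most $17/3$. This weighted game is $f_{\mathcal E_z}$.

A solution has exactly $q$ ones, so $|\mathcal E_z|=K$. Thus $\eta(f_{\mathcal E_z})$ has sum $\Sigma$, and it differs from $u$ only by $\pm1$ at the $2q$ columns. □

LEMMA 6.3. *If* $g$ *is weighted and* $\|B(g)-t\|_1\le(2q+0.1)/\Sigma$, *then* $g$ *or its dual is* $f_{\mathcal E_z}$ *for a solution* $z$.

*Proof.* We recover $g$ in four steps.

*Step 1: up to duality, $g$ is close to $f_0$.* Each entry of $u$ is within $K$ of the corresponding entry of $\eta(f_0)$. So
$$\delta:=\|B(g)-B(f_0)\|_1=O(K/L^5).$$
Put $S=\|c(g)\|_1$. By Fact 2.2, exchanging two ordinary players, or the two special players, changes $g$ on at most a $\delta S$ fraction of inputs. Every permutation that preserves the two types is a product of at most $L$ such exchanges.

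Let $\bar g$ be the average of $g$ over these permutations, and let $g'=\mathbf 1[\bar g\ge1/2]$. Then
$$\Pr[g\ne g']\le2L\delta S,\qquad\|c(g)-c(g')\|_1=O(KS/L^3).\tag{6.1}$$
Hence $g'$ is nonconstant and $\|B(g')-B(f_0)\|_1=O(K/L^3)$.

In $g$, every ordinary player is more powerful than either special player. So replacing an ordinary dissenter by a special one preserves acceptance. This property and monotonicity both pass to $g'$. Therefore $g'$ accepts exactly when $|T|\le k_j$, where $-1\le k_j\le L$ and $k_j-k_{j+1}\in\{0,1\}$.

Consider the ratio of a special share to an ordinary share in $g'$. It is within $O(K/L^2)$ of $1/(3-10/L)$. If both differences $k_j-k_{j+1}$ were $0$ the ratio would be $0$, and if both were $1$ it would be $1$. So, after dualizing $g$ and $g'$ if necessary, $(k_0,k_1,k_2)=(k,k,k-1)$. The ratio is then
$$\frac{\binom Lk}{3\binom{L-1}k+\binom{L-1}{k-1}}=\frac1{3-2k/L}.$$
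This forces $k=5$, that is, $g'=f_0$.

By (6.1), the games $g$ and $f_0$ differ on $O(KL^2)$ inputs, and
$$\kappa:=\|\eta(g)\|_1/\Sigma=1+O(K/L^3).$$

*Step 2: the differences between ordinary players are determined.* Write $\eta=\eta(g)$ and $e=\eta-\kappa u$. Then $\sum_ie_i=0$ and $\|e\|_1\le2q+0.2$. Choose an inactive player $o$ with $|e_o|=O(q/L)$.

For ordinary $i$, the number $d_i=(\eta_o-\eta_i)/2$ is an integer, and
$$e_i=2(d_i^*-d_i)+e_o+2(\kappa-1)d_i^*=2(d_i^*-d_i)+O(q/L).$$
For a column, $d_i^*$ is a half-integer. The columns thus contribute at least $2q-0.1$ to $\|e\|_1$, and all other players together contribute at most $0.3$. It follows that $|d_i-d_i^*|=1/2$ for columns, and that $d_i=d_i^*$ for all other ordinary players.

Since $\sum_ie_i=0$, the integer $2\sum_{\text{columns}}(d_i^*-d_i)$ has absolute value less than 1. Hence $\sum_id_i=5K$.

*Step 3: $g$ is $f_0$ together with some inputs that have no inactive dissenter.* By Fact 2.2, the inactive players are interchangeable and at least as powerful as the active ones. For active $i$, the number $d_i$ counts the accepted inputs that become rejected when the dissent of $i$ is transferred to $o$.

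The game $g$ accepts $O(L^5)$ inputs. By monotonicity, every accepted input has $O(\log L)$ dissenters. If an input counted by $d_i$ had an inactive dissenter, permuting the inactive players other than $o$ would give $d_i\ge L-N-1$. This is false.

A *layer* is the set of inputs with given special votes and a given value of $|T|$. Suppose $g$ accepts an input that has an inactive dissenter. By the previous paragraph, we may replace its active dissenters by inactive ones, one at a time, and preserve acceptance. By Fact 2.2, $g$ then accepts the whole layer.

A layer with $4\le|T|\le O(\log L)$ has $\Omega(L^4)$ inputs, far more than the $O(KL^2)$ on which $g$ and $f_0$ differ. So $g$ accepts in full each layer with $|T|\in\{4,5\}$ that $f_0$ accepts, and $g\ge f_0$ by monotonicity. For the same reason, no *extra* input, meaning one accepted by $g$ and rejected by $f_0$, has an inactive dissenter.

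*Step 4: the extra inputs lie in one layer.* Let $X$ be the number of extra inputs. Then $d_i$ is the number of them in which $i$ dissents. Each has $|T|\ge5$, so $\sum_id_i=5K$ gives $X\le K$.

Let $s$ be a special player. We have $\eta_o=u_0-(K-X)$. We also have $\eta_s\ge Q-X$, with equality only if $s$ dissents in every extra input. Therefore
$$e_s-\frac{u_s}{u_0}e_o=(\eta_s-u_s)+\frac{u_s}{u_0}(K-X)\ \ge\ \eta_s-u_s\ \ge\ K-X\ \ge\ 0 .$$
The left side is less than 1, and the last three quantities are integers, so they all vanish. Thus every extra input has $|T|=5$ and $j=2$. So $g=f_{\mathcal E}$ for a threshold hypergraph $\mathcal E$ with degrees $d_i$, and Lemma 6.1 applies. □

*Proof.* (Theorem 1.4.) The target $t$ is computed in polynomial time. Suppose the instance is solvable. Since $n^{-6}\le0.1/\Sigma$, Lemma 6.2 shows that a game with error at most $\mathrm{opt}(t)+n^{-6}$ satisfies the hypothesis of Lemma 6.3.

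Evaluate that game and its dual on the inputs with $T=T_e$ and $j=2$. This gives two vectors $z$, one of which is a solution. Checking both vectors decides the instance. □

## 7. Applications to concentrated targets.

Harper's edge-isoperimetric theorem [11] states that an initial segment of the lexicographic order has the smallest edge boundary among subsets of the cube of its size. The proof of Lemma 4.1 computes that boundary. Hence every monotone Boolean function satisfies
$$\|c(f)\|_1\ge\tau(\mu(f)).\tag{7.1}$$
This form of Harper's theorem is known; see [16]. It says that the players added by rounding have the least power possible.

THEOREM 7.1. *Let* $t\in\Delta_k$. *The infimum of* $\|B(f)-(t,0)\|_1$ *over simple games on any number* $n\ge k$ *of players equals*
$$\inf_a\ 2\sum_{i=1}^k\Big(t_i-\frac{c_i(a)}{\|c(a)\|_1+\mathbf E[\tau(a(x))]}\Big)_+ ,$$
*where* $a:\{-1,1\}^k\to[0,1]$ *ranges over monotone functions other than the constants* $0$ *and* $1$.

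*Proof.* The distance equals $2\sum_{i\le k}(t_i-B_i(f))_+$. Given $f$, let $a$ be its conditional expectation given the first $k$ votes. Then $c_i(f)=c_i(a)$ for $i\le k$. Applying (7.1) to each restriction gives $\sum_{i>k}c_i(f)\ge\mathbf E[\tau(a)]$. This proves one inequality. The $m$-roundings of $a$, with $m\to\infty$, prove the other by Lemma 4.1(a). □

Kurz's constant comes from the behavior of $\tau$ at $3/20$.

LEMMA 7.2. *We have* $\tau(3/20)=7/15$. *For every other* $y\in[0,3/4]$,
$$\tau(y)>\min\{7/15,\ (148y-18)/9\}.$$

*Proof.* Summing the first four terms of the series gives, for $v\in[0,1]$,
$$\tau\Big(\frac38+\frac v{16}\Big)=\frac58+\frac{\tau(v)}{16},\qquad\tau\Big(\frac18+\frac v{16}\Big)=\frac38+\frac{2v+\tau(v)}{16}.\tag{7.2}$$
Taking $v=2/5$ gives $\tau(2/5)=2/3$ and $\tau(3/20)=7/15$. We claim that for all other $v\in[0,1]$,
$$\tau(v)-\tfrac23>\min\{-2(v-\tfrac25),\ 14(v-\tfrac25)\}.\tag{7.3}$$

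For $v\le3/8$ this follows from $\tau(v)\ge v$. For $v\ge7/16$, the first four terms give $\tau(v)+2v\ge3/2>22/15$. For $v=3/8+v'/16$ in between, (7.2) shows that both sides of (7.3) are $1/16$ of their values at $v'$. Passing to $v'$ multiplies the distance from $2/5$ by 16, so finitely many steps lead to one of the first two cases.

For $y\in[1/8,3/16]$, the lemma follows from (7.3), the second identity in (7.2), and $16<148/9$. For $y\le1/8$ we have $\tau(y)\ge y>(148y-18)/9$. For $y\in[3/16,3/4]$, the first four terms give $\tau(y)\ge1/2$. □

*Proof.* (Theorem 1.6.) Suppose a simple game $f$ has $\|B(f)-t\|_1\le14/37$. Then
$$\sum_{i>2}B_i(f)\le\tfrac7{37},\qquad B_1(f)\ge\tfrac{83}{148},\qquad B_2(f)\ge\tfrac9{148}.$$
Let $a$ be the conditional expectation of $f$ given $x_1,x_2$. Put
$$A=a(1,1)-a(-1,-1),\qquad D=a(1,-1)-a(-1,1),\qquad R=4\sum_{i>2}c_i(f).$$
Then $4c_1=A+D$ and $4c_2=A-D$. By (7.1) and subadditivity, $R\ge\tau(D)$. The three inequalities become
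$$R\le\tfrac7{15}A,\qquad148D\ge18A+83R,\qquad9R\le130A-148D .$$

Since $2A+R>0$, the first inequality gives $A>0$. The second then gives $D>0$. It also excludes $D\le1/4$, because $\tau(D)\ge2D$ in that range.

So $y=1-D$ lies in $[0,3/4]$ and has $\tau(y)\le R$. As $A\le1$, the first and third inequalities give
$$\tau(y)\le\min\{7/15,\ (148y-18)/9\}.$$
Lemma 7.2 forces $y=3/20$. This is impossible, because $y$ is a dyadic rational.

For the upper bound, take an affine function $\ell$ with $\ell(1,1)=1$, $\ell(1,-1)=17/20$ and $\ell(-1,1)=0$. Its roundings are weighted games. By Lemma 4.1(a), the shares of their first two players tend to $3/4$ and $9/148$. The distance to $t$ therefore tends to $2(1/4-9/148)=14/37$. □

REMARK 7.3. This example shows that Theorem 1.5 needs $|J|=\Omega(\log(1/\epsilon))$, already for $p=1/4$ and large $n$. Suppose $g$ has error at most $14/37+2\epsilon$, and the players outside a set of size $k$ have total share at most ε. By Fact 2.1 and (2.1), some game that depends on only $k$ players has error at most $14/37+O(k\epsilon)$. That error is a rational number with denominator at most $4k2^k$, and it is strictly greater than $14/37$. Hence $k^22^k=\Omega(1/\epsilon)$.

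## REFERENCES

[1] N. Alon and P. H. Edelman, *The inverse Banzhaf problem*, Soc. Choice Welf., 34 (2010), pp. 371–377.

[2] H. Aziz, M. Paterson, and D. Leech, *Efficient algorithm for designing weighted voting games*, in IEEE Intl. Multitopic Conf., 2007, pp. 1–6.

[3] J. Banzhaf, *Weighted voting doesn't work: A mathematical analysis*, Rutgers Law Review, 19 (1965), pp. 317–343.

[4] C. K. Chow, *On the characterization of threshold functions*, in Proc. 2nd FOCS, 1961, pp. 34–38.

[5] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio, *Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces*, J. ACM, 61 (2014). Theorem numbers refer to arXiv:1206.0985.

[6] B. de Keijzer, T. Klos, and Y. Zhang, *Finding optimal solutions for voting game design problems*, J. Artificial Intelligence Res., 50 (2014), pp. 105–140.

[7] A. Deza, A. Levin, S. M. Meesum, and S. Onn, *Optimization over degree sequences*, SIAM J. Discrete Math., 32 (2018), pp. 2067–2079.

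[8] I. Diakonikolas and C. Pavlou, *On the complexity of the inverse semivalue problem for weighted voting games*, in Proc. 33rd AAAI, 2019.

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[10] P. Goldberg, *A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment*, SIAM J. Discrete Math., 20 (2006), pp. 328–343.

[11] L. H. Harper, *Optimal assignments of numbers to vertices*, J. SIAM, 12 (1964), pp. 131–135. See also S. Hart, *A note on the edges of the n-cube*, Discrete Math., 14 (1976), pp. 157–163.

[12] R. J. Hillestad and S. E. Jacobsen, *Linear programs with an additional reverse convex constraint*, Appl. Math. Optim., 6 (1980), pp. 257–269.

[13] S. Kurz, *On the inverse power index problem*, Optimization, 61 (2012), pp. 989–1011.

[14] S. Kurz and S. Napel, *Heuristic and exact solutions to the inverse power index problem for small voting bodies*, Ann. Oper. Res., 215 (2014), pp. 137–163.

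[15] A. Laruelle and M. Widgrén, *Is the allocation of voting power among EU states fair?*, Public Choice, 94 (1998), pp. 317–339.

[16] V. F. Lev, *Edge-isoperimetric problem for Cayley graphs and generalized Takagi functions*, SIAM J. Discrete Math., 29 (2015), pp. 2389–2411.

[17] A. M. Odlyzko, *On subspaces spanned by random selections of ±1 vectors*, J. Combin. Theory Ser. A, 47 (1988), pp. 124–133.

[18] R. O'Donnell and R. A. Servedio, *The Chow parameters problem*, SIAM J. Comput., 40 (2011), pp. 165–199.

[19] L. S. Penrose, *The elementary statistics of majority voting*, J. Roy. Statist. Soc., 109 (1946), pp. 53–57.
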